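# Uniqueness for the Dam Problem with Hölder Isotropic Permeability: the Threshold 1/3 in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

## 1. – Introduction.

This paper determines, apart from the endpoint, how much Hölder regularity an isotropic soil needs for the steady flow through a three-dimensional dam to be unique. Let the permeability $k$ be a positive scalar function of class $C^{0,\alpha}$.

If $\alpha>1/3$, then for every Lipschitz dam with piecewise $C^2$ boundary, in any dimension $n\ge2$, the Darcy velocity is unique and the pressure is unique up to stagnant pools (Theorem 2 in Sect. 3). No monotonicity of $k$ is assumed. If $\alpha<1/3$ and $n\ge3$, there is a permeability on a cube for which two different flows have the same data (Theorem 3 in Sect. 4). We do not decide the case $\alpha=1/3$, nor the plane case with $\alpha<1/3$.

Our starting point is Example 3 of Vescan [20], an existence proof for the quasi-variational inequality by which Baiocchi [6] described a homogeneous plane dam. We ask when the data of the underlying hydraulic problem determine the flow. In the weak formulation of Alt [2] and Brezis, Kinderlehrer and Stampacchia [8], solutions exist even for measurable permeability [2]. Uniqueness up to pools was proved for homogeneous media by Carrillo and Chipot [9] and by Alt and Gilardi [3]. The extensions to heterogeneous media in [10], [14], [19] use layered structure or monotonicity conditions of the type $\partial_yk\ge0$, and [10] lists the general heterogeneous case as unsolved. Monotonicity is dispensed with in [11], for a stream function formulation of a plane dam between two reservoirs. For the related Hele-Shaw equation, Igbida [16] obtains comparison for a Sobolev drift with bounded divergence. Here $\partial_yk$ need not even be a measure.

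The exponent has a simple explanation. A saturated pocket of size $\ell$ carries a pressure of order $\ell^{1+\alpha}$ and can produce a mean lateral flux of order $\ell^{2\alpha}$. The square of this flux divided by the pressure is $\ell^{3\alpha-1}$. An inequality of Kato type (Theorem 1 in Sect. 2) gives comparison when this quotient is integrable. The resulting dichotomy resembles Onsager's for the Euler equations [12], [17], with the regularity of the coefficient in place of that of the solution.

We write $z=(x,y)\in\mathbb R^{n-1}\times\mathbb R$ and $e=\nabla y$.

**DEFINITION.** A *dam* is a bounded Lipschitz domain $\Omega\subset\mathbb R^n$ together with a Lipschitz function $\varphi\ge0$. Its boundary is the disjoint union of a closed set $\Sigma$ with $\mathcal H^{n-2}(\Sigma)<\infty$ and three relatively open pieces of class $C^2$: the impervious part $S_1$, the part $S_2$ open to the air, and the part $S_3\ne\emptyset$ covered by water. We require $\varphi=0$ on $S_2$ and $\varphi>0$ on $S_3$.

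A *solution* is a pair $(p,\chi)\in H^1(\Omega)\times L^\infty(\Omega)$ such that
$$p\ge0,\qquad 0\le\chi\le1,\qquad p(1-\chi)=0,\qquad p=\varphi\ \text{ on }S_2\cup S_3, \tag{1}$$
and such that $J=k(\nabla p+\chi e)$ satisfies
$$\int_\Omega J\cdot\nabla\xi\le0\quad\text{for all }\xi\in H^1(\Omega)\text{ with }\xi=0\text{ on }S_3,\ \xi\ge0\text{ on }S_2. \tag{2}$$
The *Darcy velocity* is $-J$. A *pool* is a component of $\{p>0\}$ whose closure misses $S_3$ and on which $p+y$ is constant.

**REMARKS.** 1) With $\theta=k\chi$ and $h=p+y$ we have $J=k\nabla p+\theta e=\theta\nabla h$.

2) By the De Giorgi–Moser theory [15, Ch. 8], $p$ is continuous on $\bar\Omega\setminus\Sigma$; near $S_1$ one flattens the boundary and reflects. Setting $p=\chi=0$ on all pools leaves $J$ and (1) unchanged. By [2], a solution without pools therefore exists.

## 2. – An inequality of Kato type.

**THEOREM 1.** *In an open subset of $\mathbb R^n$, let $v$ be locally Lipschitz, and let the function $m$ and the vector field $F$ be measurable and locally bounded. Suppose that*
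$$\operatorname{div}(\nabla v+me+F)=0,\qquad vm\ge0 .$$
*Suppose also that locally $|F|\le C|v|^\gamma$ for some $\gamma>0$, and that $|F|^2/|v|$, defined as $0$ where $v=0$, is locally integrable. Then*
$$\mathcal K:=\operatorname{div}\big(\nabla|v|+|m|e+F\operatorname{sgn}v\big)\ge0 .$$

**REMARKS.** The condition on $|F|^2/|v|$ is related to the classical Hölder-$\frac12$ condition on convection terms [4] and to square integrability of the drift in Fokker–Planck equations [7]. The usual test with an approximation of $\operatorname{sgn}v$ does not suffice, because $m$ is tied to $v$ only by its sign. We use Holmgren's duality method and solve the dual equation approximately by a quadratically convergent scheme.

**PROOF OF THEOREM 1.** *Step 1: reductions.* We may take $\gamma<1$. Put $u=v+|F|\operatorname{sgn}v$ and replace $(m,F)$ by $(m+u,F-ue)$. This preserves the hypotheses and $\mathcal K$, and now
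$$|v|\le|m|,\qquad |F|\le2|m|. \tag{3}$$

It suffices to prove $\mathcal K\ge-8|F|^2/|v|$. Indeed, $\mathcal K$ is then a measure. It vanishes on the open set $\{v\neq0\}$, while the lower bound vanishes on the complement.

Fix a test function $\zeta\ge0$ and put
$$G=2\nabla\zeta\cdot\nabla v+v\Delta\zeta+m\,\partial_y\zeta+F\cdot\nabla\zeta .$$
Then $G=0$ a.e. on $\{\zeta m=0\}$, and $\int G\operatorname{sgn}(\zeta m)=-\langle\mathcal K,\zeta\rangle$. Rename $\zeta v,\zeta m,\zeta F$ as $v,m,F$ and regard them as functions on a large flat torus. Then $\Delta v+\partial_ym+\operatorname{div}F=G$.

Let $A=\int|F|^2/|v|$. We shall prove that, for $\lambda\ge2$ and smooth $f$ with $|f|\le1$,
$$\lambda\int mf\le\int|\lambda m-G|+8A. \tag{4}$$
Letting $f\to\operatorname{sgn}m$ and then $\lambda\to\infty$ gives $\int G\operatorname{sgn}m\le8A$, as required.

Put $B=F/v$ where $v\ne0$, and $B=0$ elsewhere. Where $B\neq0$ we have $|v|=|F|/|B|$. Hence $|F|\le C|B|^{-\gamma}$ and $|v|\le C|B|^{-1-\gamma}$ there, so that
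$$\int_{\{|B|>N\}}|F|^2\le CN^{-1-\gamma}. \tag{5}$$

*Step 2: the dual equation.* For a large number $R$, let $b=\min(m/v,R)$ where $v\ne0$, and $b=R$ elsewhere. Put $E=m-bv$. By (3),
$$1\le b\le R,\qquad |B|\le2b\ \text{ on }\{|B|\le R\},\qquad \int E^2/b\le\|m\|_2^2/R. \tag{6}$$

Consider $P_\lambda\phi=-\Delta\phi+b(\partial_y\phi+\lambda\phi)$ on the torus. By the maximum principle for strong solutions [15, Ch. 9] and the Fredholm alternative, $P_\lambda:W^{2,s}\to L^s$ has a positive inverse $\mathcal R_\lambda$ for $n<s<\infty$. Moreover $\mathcal R_{\lambda'}g\le\mathcal R_\lambda g$ if $g\ge0$ and $\lambda'\ge\lambda$.

Suppose that $P_\lambda\phi=\lambda bf+g$ with $g$ bounded. With $\psi=\partial_y\phi+\lambda(\phi-f)$, this reads $-\Delta\phi+b\psi=g$. Multiplying by $\psi$ and using $\int\Delta\phi\,\partial_y\phi=0$, we get
$$\lambda\|\nabla\phi\|_2^2+\int b\psi^2\le\lambda\|\nabla f\|_2^2+\int g^2/b. \tag{7}$$
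Multiplying by $v$ instead, we get
$$\lambda\int mf+\int vg=\int(\lambda m-G)\phi-\int F\cdot\nabla\phi-\int E\psi. \tag{8}$$
We also use the identity
$$P_\lambda(\phi^2)=2\phi P_\lambda\phi-2|\nabla\phi|^2-\lambda b\phi^2. \tag{9}$$

*Step 3: the iteration.* Choose $\kappa$ with $1+\frac1{1+\gamma}<\kappa<2$, and a number $X\ge2+\|\nabla f\|_2^2$. Set
$$X_j=X^{\kappa^j},\qquad N_j=X_j^{\kappa-1},\qquad \tau_j=2^{2-j},\qquad \delta_j=2^{1-j-2^j}.$$
Thus $X_{j+1}=N_jX_j$, $\delta_0=1$ and $\delta_{j+1}=\delta_j^2/\tau_j$. Fix $l$ with $X_l^2\ge\lambda$, and take $R\ge N_l$. Define $\phi_0=\mathcal R_\lambda(\lambda bf)$ and, for $j<l$,
$$g_{j+1}=-\mathbf 1_{\{|B|\le N_j,\ \tau_j|B|<|\nabla\phi_j|\}}\,B\cdot\nabla\phi_j,\qquad \phi_{j+1}=\mathcal R_\lambda g_{j+1}.$$
By (6), $\int g_{j+1}^2/b\le2N_j\|\nabla\phi_j\|_2^2$. Induction with (7) gives
$$\|\nabla\phi_j\|_2^2\le X_j,\qquad \int g_{j+1}^2/b\le2X_{j+1}. \tag{10}$$

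Next let $\omega=(1-\phi_0^2)/2$. By (9), $P_\lambda\omega\ge|\nabla\phi_0|^2$. Hence $\mathcal R_\lambda|\nabla\phi_0|^2\le\omega$, and in particular $0\le\omega\le1-|\phi_0|$.

Suppose that $\mathcal R_\lambda|\nabla\phi_j|^2\le\delta_j^2\omega$. Since $|g_{j+1}|\le|\nabla\phi_j|^2/\tau_j$, we obtain
$$|\phi_{j+1}|\le\mathcal R_\lambda|g_{j+1}|\le\delta_{j+1}\omega. \tag{11}$$
Then (9) gives
$$\mathcal R_\lambda|\nabla\phi_{j+1}|^2\le\mathcal R_\lambda(\phi_{j+1}g_{j+1})\le\delta_{j+1}^2\omega .$$
So (11) holds for every $j<l$. As $\sum_{j\ge1}\delta_j\le1$, it follows that $|\sum_{j<l}\phi_j|\le1$.

*Step 4: summation.* Let $\eta=\frac12\big((\kappa-1)(1+\gamma)-1\big)>0$. By (5) and (10),
$$-\int F\cdot\nabla\phi_j\le\int vg_{j+1}+\tau_jA+CX_j^{-\eta}.$$
Add the identities (8) for $\phi_0,\dots,\phi_{l-1}$. The terms $\int vg_j$ with $j<l$ cancel, leaving
$$\lambda\int mf\le\int|\lambda m-G|+8A+C\sum_jX_j^{-\eta}+\int vg_l+O(R^{-1/2}).$$
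The last term collects the integrals $\int E\psi$. By (6), (7) and (10), its constant is independent of $R$.

To estimate $\int vg_l$, apply (7) and (8) with $\lambda'=X_l^2$ in place of $\lambda$, with $f=0$, and with $\phi=\mathcal R_{\lambda'}g_l$. By (10) and (11), $|\phi|\le\delta_l$ and $\|\nabla\phi\|_2^2\le2/X_l$. Therefore
$$\int vg_l\le\big(X_l^2\|m\|_1+\|G\|_1\big)\delta_l+\|F\|_2(2/X_l)^{1/2}+O(R^{-1/2}).$$
Since $\kappa<2$, we have $X_l^2\delta_l\to0$ as $l\to\infty$. Letting successively $R$, $l$ and $X$ tend to infinity proves (4). ∎

## 3. – The uniqueness theorem.

**THEOREM 2.** *Consider a dam in $\mathbb R^n$, $n\ge2$, and a positive scalar function $k\in C^{0,\alpha}(\bar\Omega)$ with $\alpha>1/3$. Any two solutions $(p_1,\chi_1)$ and $(p_2,\chi_2)$ have the same Darcy velocity, and $\{p_1>p_2\}$ is a union of pools of $p_1$. In particular, there is exactly one solution without pools.*

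We may assume $\alpha<1$. Put
$$\beta=\frac{2\alpha}{1+\alpha}>\frac12,\qquad w=p_1-p_2,\qquad m=\theta_1-\theta_2,\qquad q^\pm=k\nabla w^\pm+m^\pm e .$$
Then $wm\ge0$ and $J_1-J_2=q^+-q^-$.

Extend $k$ to a bounded Hölder function on $\mathbb R^n$ with a positive lower bound. Let $k_t$ be its mollification at scale $|t|^{1/(1+\alpha)}$. Then
$$|k-k_t|\le C|t|^{\beta/2},\qquad |\nabla k_t|\le C|t|^{\beta-1}. \tag{12}$$

**LEMMA 1.** *The pressure $p$ of any solution is locally Lipschitz on $\Omega\cup S_1\cup S_2$.*

**PROOF.** All constants are local. We have $\operatorname{div}(k\nabla p)=-\partial_y\theta$ with $\theta$ bounded. Harnack's inequality [15, Theorems 8.17, 8.18] gives $\sup_{B_r}p\le C(\inf_{B_r}p+r)$ in the interior and, after reflection, near $S_1$.

Near a point of $S_2$, choose a $C^2$ domain $D$ which coincides with $\Omega$ near that point and satisfies $\bar D\subset\Omega\cup S_2$. Solve $\operatorname{div}(k\nabla u_0)=-\partial_yk$ in $D$, with $C^2$ boundary values which dominate $p$ and vanish near the point. Solve also $\operatorname{div}(k\nabla u_1)=-1$ with zero boundary values. Both functions belong to $C^{1,\alpha}(\bar D)$.

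Hopf's lemma holds for divergence form operators with Hölder coefficients [5], so $u_1\ge c\operatorname{dist}(\cdot,\partial D)$. Hence $u=u_0+C'u_1\ge0$ for large $C'$. The function $(p-u)^+$ vanishes where $p=0$, and testing with it gives $p\le u$. Thus $p\le C\operatorname{dist}(\cdot,S_2)$ near the point.

Together these estimates give $p\le Cd$, where $d$ is the distance to $\{p=0\}\cup S_2$. On $\{p>0\}$ we have $\operatorname{div}(k\nabla h)=0$, with zero conormal derivative on $S_1$. Apply the interior and conormal $C^{1,\alpha}$ estimates ([15, Ch. 8], [18, Ch. 5]) on balls of radius $\min(d/2,r_0)$, with $r_0$ small and fixed. They give $|\nabla p|\le C$. ∎

**LEMMA 2.** *For $O\Subset\Omega$ and $0<t\le1$,*
$$\int_{O\cap\{|w|<t\}}|\nabla w|^2\le C_O\,t^\beta .$$

**PROOF.** Let $p$ be $p_1$ or $p_2$. Let $\xi$ be Lipschitz, supported in a fixed compact subset of $\Omega$, with $|\xi|\le t$. We claim that
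$$\Big|\int k\nabla p\cdot\nabla\xi\Big|\le C\big(t^{\beta/2}\|\nabla\xi\|_2+t^\beta\big). \tag{13}$$

If $\xi=0$ on $\{p=0\}$, the integral equals
$$-\int k\,\partial_y\xi=-\int(k-k_t)\partial_y\xi+\int\xi\,\partial_yk_t,$$
and (13) follows from (12). Taking $\xi=\zeta^2\min(p,t)$, with a cutoff $\zeta$, we deduce that locally $\int_{\{p<t\}}|\nabla p|^2\le Ct^\beta$.

For general $\xi$, put $\eta=\min(p/t,1)$ and write $\xi=\xi\eta+\xi(1-\eta)$. The gradient of each summand has $L^2$ norm at most $\|\nabla\xi\|_2+Ct^{\beta/2}$. The first summand vanishes on $\{p=0\}$, so the previous case applies to it. The second vanishes on $\{p\ge t\}$, and the Cauchy–Schwarz inequality applies to it. This proves (13).

By subtraction, (13) holds with $w$ in place of $p$. Now take $\xi=\zeta^2\max(-t,\min(w,t))$. ∎

**PROOF OF THEOREM 2.** *Step 1: the interior.* Introduce a Kirchhoff transform in which the mollification depends on the level:
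$$v(z)=\int_0^{w(z)}k_t(z)\,dt,\qquad F=k\nabla w-\nabla v .$$
The function $v$ has the sign of $w$, and $|v|$ is comparable to $|w|$. By (12) and Lemma 1, $v$ is locally Lipschitz and
$$|F|\le C\big(|w|^{\beta/2}|\nabla w|+|w|^\beta\big).$$
Thus $|F|\le C|v|^{\beta/2}$ locally. By Lemma 2,
$$\int_{O\cap\{t/2\le|w|<t\}}\frac{|F|^2}{|v|}\le Ct^{2\beta-1}.$$
This is summable over $t=2^{-j}$ because $\beta>1/2$. Theorem 1 gives $\operatorname{div}(q^++q^-)\ge0$. Since $\operatorname{div}(q^+-q^-)=0$, we obtain $\operatorname{div}q^\pm\ge0$ in $\Omega$.

*Step 2: the boundary.* We show that $\mu^\pm=\operatorname{div}(\mathbf 1_\Omega q^\pm)\ge0$ in $\mathbb R^n\setminus\Sigma$.

Near a point of $S_1\cup S_3$ where $p_2>0$, we have $m^+=0$, and $m=0$ on $\{w>0\}$. Testing with $\zeta\min(w^+/\epsilon,1)$, where $\zeta\ge0$, and letting $\epsilon\to0$ gives $\mu^+\ge0$ there. Likewise $\mu^-\ge0$ near points where $p_1>0$. Since $\mu^+=\mu^-$ near $S_1$, it remains to consider
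$$Z=\{z\in S_1\cup S_2:\ p_1(z)=p_2(z)=0\}.$$

Near $S_1\cup S_2$ the fields $q^\pm$ are bounded and have nonnegative divergence in $\Omega$. Cutting off with the distance to $\partial\Omega$ shows that $\mu^\pm$ are Radon measures there, whose parts on $\partial\Omega$ are $\tau^\pm\mathcal H^{n-1}$ with $\tau^\pm$ locally bounded. In the same way $\operatorname{div}(\mathbf 1_\Omega J_i)$ has a boundary density $\sigma_i$. We have $\sigma_i\ge0$ by (2), and $\tau^+-\tau^-=\sigma_1-\sigma_2$. By symmetry, it suffices to prove $\tau^+\ge0$ a.e. on $Z$.

Almost every $z_0\in Z$ is a density point of $Z$ in $\partial\Omega$, is a Lebesgue point of $\tau^\pm$ and $\sigma_i$, and satisfies $\mu^\pm(\Omega\cap B_r(z_0))=o(r^{n-1})$. Fix such a point. Let $\nu$ be its inner normal, $H=\{z\cdot\nu>0\}$ and $k^0=k(z_0)$.

Along a sequence $r\to0$, the functions $p_i(z_0+rz)/r$ converge locally uniformly to Lipschitz functions $P_i\ge0$ on $H$ which vanish on $\partial H$. The functions $\theta_2(z_0+rz)$ and $m^\pm(z_0+rz)$ converge weakly\* to $\Theta$ and $M^\pm$. With $W=P_1-P_2$, the limits have two properties:

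(a) The fields $k^0\nabla W^\pm+M^\pm e$ and $k^0\nabla P_2+\Theta e$ are divergence free in $H$. Their inner normal traces are the constants $\tau^\pm(z_0)$ and $\sigma_2(z_0)$.

(b) We have $M^+\ge0$ and $0\le M^-\le\Theta$. On $\{P_2>0\}$ we have $\Theta=k^0$ and $M^+=0$.

Average the normal component of $k^0\nabla W^++M^+e$ over thin slabs along $\partial H$, against a nonnegative tangential cutoff. Since $W^+\ge0$ vanishes on $\partial H$, we find that $\tau^+(z_0)\ge0$ whenever $M^+e\cdot\nu\ge0$. We may therefore assume $e\cdot\nu<0$.

If $P_2\equiv0$, then $\mathbf 1_H\Theta$ is nonnegative, is nondecreasing in $y$ by (a), and vanishes above $\partial H$. So $\Theta=0$ and $\sigma_2(z_0)=0$. Then $M^-=W^-=0$, whence $\tau^-(z_0)=0$ and $\tau^+(z_0)=\sigma_1(z_0)\ge0$.

Otherwise $c=\sup_H P_2(z)/(z\cdot\nu)$ is positive and finite. Properties (a) and (b) are preserved by translations along $\partial H$, by dilations, and by the limits just used. We may thus assume that the supremum is attained at $z=\nu$. Since $P_2$ is harmonic where it is positive, the strong maximum principle gives $P_2=c\,z\cdot\nu$ in $H$. Then $M^+=0$, and again $\tau^+(z_0)\ge0$.

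*Step 3: the velocities.* The set $\Sigma$ has zero $H^1$ capacity and $q^\pm\in L^2$. Hence $\int_\Omega q^\pm\cdot\nabla\zeta\le0$ for every smooth $\zeta\ge0$ on $\bar\Omega$. As in [9], apply this also to $\max\zeta-\zeta$. By density,
$$\int_\Omega q^\pm\cdot\nabla\zeta=0\qquad\text{for all }\zeta\in H^1(\Omega). \tag{14}$$

We conclude by a form of Rayleigh's monotonicity principle. Let $\theta_0=\min(\theta_1,\theta_2)$ and $h_0=\min(h_1,h_2)$. Then
$$J_1-q^+=\theta_0\nabla h_0,\qquad q^+=\theta_0\nabla w^++m^+\nabla h_1 .$$
Consequently
$$\int_\Omega\big(\theta_0|\nabla w^+|^2+m^+|\nabla h_1|^2\big)=\int_\Omega q^+\cdot\nabla h_1-\int_\Omega(J_1-q^+)\cdot\nabla w^+ .$$
The right side vanishes by (14) and by (2) with $\xi=\pm w^+$. Hence $\theta_0\nabla w^+=0$ and $m^+\nabla h_1=0$, so $q^+=0$. Similarly $q^-=0$, and $J_1=J_2$.

*Step 4: the pools.* From $k\nabla w^+=-m^+e$ and $m^+\nabla h_1=0$ we get $J_1\cdot\nabla w^+=0$ a.e. Testing (2) with $\pm\min(w^+,1)\arctan h_1$ then shows that $\nabla h_1=0$ on $\{w>0\}$.

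Near a zero of $w^+$ in $\{p_1>0\}$ we have $\theta_0=k$, so $w^+$ vanishes identically there. For the same reason $w^+$ vanishes near $S_3$. Thus $\{w>0\}$ is a union of components of $\{p_1>0\}$, and each of them is a pool.

If neither solution has pools, then $p_1=p_2$, and $J_1=J_2$ gives $\chi_1=\chi_2$. ∎

## 4. – Non-uniqueness below 1/3.

Let $\Omega=(-1,1)^n$. Let $S_3$ be its top face, $S_2$ its bottom face and $S_1$ the union of its lateral faces, and let $\varphi=(y^+)^2/2$.

**THEOREM 3.** *For $n\ge3$ and $0<\alpha<1/3$ there is a positive scalar function $k\in C^{0,\alpha}(\bar\Omega)$ for which this dam has two solutions with different Darcy velocities.*

**REMARKS.** The first solution diverts part of the descending water in the direction $e_1$, and the second diverts the same water in the direction $e_2$. The two routes separate through infinitely many scales, as in the examples of Aizenman [1] and Depauw [13] for transport equations. Here, however, the direction of gravity is constant. The lateral motion is produced by fine inclined layers, using the familiar anisotropy of laminates.

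It suffices to treat $n=3$, since further horizontal variables can be added trivially. Let $V$ be the space of functions in $H^1(\Omega)$ which vanish on $S_2\cup S_3$. The first lemma allows us to work with approximate solutions.

**LEMMA 3.** *Let $k\in C(\bar\Omega)$ be positive, and independent of $y$ near $y=-1$. Let $(\tilde p,\tilde\chi)\in H^1\times L^\infty$ satisfy (1). Suppose that $\tilde J=k(\nabla\tilde p+\tilde\chi e)$ satisfies $\int\tilde J\cdot\nabla\xi=\int f\xi$ for $\xi\in V$, with $f\in L^\infty$. Then there is a solution of (1), (2) such that*
$$\Big|\int_\Omega(J-\tilde J)\cdot\nabla\xi\Big|\le2\|f\|_1\qquad\text{for all }\xi\in C^1(\bar\Omega),\ |\xi|\le1. \tag{15}$$

**PROOF.** We use a shifted form of the penalization of [8]. For $\delta>0$, Schauder's fixed point theorem gives $p_\delta\in\tilde p+V$ such that
$$\chi_\delta=\min\big((\tilde\chi+p_\delta/\delta)^+,1\big),\qquad J_\delta=k(\nabla p_\delta+\chi_\delta e)$$
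satisfy $\int J_\delta\cdot\nabla\xi=0$ on $V$. Put $w=p_\delta-\tilde p$ and $q=J_\delta-\tilde J$. By (1), $|\chi_\delta-\tilde\chi|\le|w|/\delta$.

For $s=\max(-1,\min(w/\epsilon,1))$ we therefore have $q\cdot\nabla s\ge-C\epsilon/\delta^2$. Let $\xi$ be as in (15). Testing with $s+\xi|s|\in V$ gives
$$\int|s|\,q\cdot\nabla\xi\le2\|f\|_1+C\epsilon/\delta^2 .$$
Since $q=0$ a.e. on $\{w=0\}$, letting $\epsilon\to0$ proves (15) for $J_\delta$.

The functions $p_\delta$ are bounded in $H^1$. Along a sequence $\delta\to0$, they converge weakly and a.e. to some $p$, and $\chi_\delta$ converges weakly\* to some $\chi$. We have $\chi=1$ on $\{p>0\}$ and $\chi=0$ on $\{p<0\}$. The equation and (15) pass to the limit. Testing with $p^-$ gives $p\ge0$.

The integral in (2) now depends only on the trace of $\xi$ on $S_2$. By density we may take $\xi=\xi_0(x)(1-(y+1)/\epsilon)^+$, with $\xi_0\ge0$ Lipschitz and $\epsilon$ arbitrarily small. The integral is then at most
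$$o(1)-\epsilon^{-1}\int\xi_0(x)\,k(x,-1)\,p(x,-1+\epsilon)\,dx\le o(1).$$
This proves (2). ∎

The second lemma produces a lateral flux.

**LEMMA 4.** *Let $i\in\{1,2\}$ and $0<\ell\le\varrho$. In an open horizontal slab, let $\bar\theta\in[\frac12,2]$ and $a\ge0$ be $C^2$ functions, with $a$ compactly supported. Suppose that*
$$|D^j\bar\theta|\le C_0\varrho^{-j},\qquad |D^ja|\le C_0A\varrho^{-j}\qquad(j=0,1,2).$$
*If $A$ is small in terms of $C_0$, there are $C^1$ functions $p\ge0$ and $\theta$, with $p$ and $\theta-\bar\theta$ supported in $\operatorname{supp}a$, such that*
$$|\nabla p|+|\theta-\bar\theta|+\ell\,|\nabla(\theta-\bar\theta)|\le CA,$$
$$\Big|\operatorname{div}\big[\theta\nabla(p+y)-\bar\theta e-\bar\theta a^2(e-e_i)\big]\Big|\le C\Big(\frac{A^4}{\varrho}+\frac{A\ell}{\varrho^2}\Big).$$
*The constant $C$ depends only on $C_0$.*

**PROOF.** Let $d=e+e_i$. We use functions of $(z,s)$ which are $2\pi$-periodic in $s$, and evaluate them at $s=d\cdot z/\ell$. Brackets denote the mean in $s$.

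Put $p=\ell a(1+\sin s)$. The gradient of $p+y$ is
$$E=E_0+\ell(1+\sin s)\nabla a,\qquad E_0=e+(a\cos s)\,d .$$
Define
$$I_0=\frac{\bar\theta E_0}{d\cdot E_0}=\bar\theta e-\frac{\bar\theta a\cos s}{1+2a\cos s}(e-e_i).$$
Its mean is
$$\langle I_0\rangle=\bar\theta e+\tfrac12\bar\theta\big((1-4a^2)^{-1/2}-1\big)(e-e_i).$$
This differs from $\bar\theta e+\bar\theta a^2(e-e_i)$ by a field with divergence $O(A^4/\varrho)$.

Now set
$$\Gamma=-\int_0^s\operatorname{div}_z\big(I_0-\langle I_0\rangle\big)\,ds',\qquad \theta=\frac{\bar\theta+\ell\Gamma}{d\cdot E}.$$
The function $\Gamma$ is periodic, vanishes outside $\operatorname{supp}a$, and satisfies
$$|\Gamma|+|\partial_s\Gamma|+\varrho|\nabla_z\Gamma|\le CA/\varrho .$$
Since $d\cdot E=1+O(A)$, this gives the first estimate, and also $|\nabla_z(\theta E-I_0)|\le CA\ell/\varrho^2$.

Finally $d\cdot(\theta E)=\bar\theta+\ell\Gamma$. The full divergence of $\theta E$ is therefore
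$$\operatorname{div}_z(\theta E)+\partial_s\Gamma=\operatorname{div}_z(\theta E-I_0)+\operatorname{div}_z\langle I_0\rangle,$$
which gives the second estimate. ∎

**PROOF OF THEOREM 3.** Put $K=243$. Since $\alpha<1/3$, we can fix an integer $M$ with
$$(K^{15}M^3)^\alpha\le M. \tag{16}$$
Let $L=KM$ and $N=K^7M^2$. Constants $C$ may depend on $M$, but not on the indices $g,g_0$ below.

*Step 1: two self-similar transports.* Let $b_0$ be the fourfold convolution of $\mathbf 1_{[0,1]}$, and put $b(x)=b_0(x_1)b_0(x_2)$. This function is nonnegative, of class $C^2$, supported in $[0,4]^2$, and has integral $1$. Dividing $[0,1]$ into $N$ equal parts in each factor gives
$$b(x)=\sum_{j\in\{0,\dots,4N-4\}^2}c_j\,b(Nx-j),\qquad 0<c_j\le1. \tag{17}$$
Split the index set into its $81$ residue classes modulo $9$. Let $\Lambda_\rho$, $0\le\rho<L/3$, list these classes, each repeated $M$ times.

Choose $0\le\omega\in C_c^\infty(0,1)$ with $\int\omega^2=5N-5$, and put $X(t)=5+\int_{-\infty}^t\omega^2$. For $i=1,2$ define
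$$m_{i,\rho}(t,x)=\frac1M\sum_{j\in\Lambda_\rho}c_j\,b\big(Nx-j-X(Lt-3\rho-i)e_i\big).$$

Call a continuous function $U(t,x)$ *$i$-admissible* if it vanishes for $t\le0$ and for $x\notin[0,9]^2$, and equals $b(x-5e_i)-b(x)$ for $t\ge1$. Set
$$\mathcal T_iU(t,x)=\sum_\rho\Big[\frac1M\sum_{j\in\Lambda_\rho}c_j\,U(Lt-3\rho,Nx-j)+m_{i,\rho}(t,x)-m_{i,\rho}(0,x)\Big].$$
The term with index $\rho$ varies only during the *round* $3\rho\le Lt\le3\rho+3$. In the first third of the round, copies of $U$ displace small bumps by $5e_i/N$. In one of the other two thirds, $m_{i,\rho}$ completes their displacement to $5e_i$. By (17), $\mathcal T_i$ preserves $i$-admissibility.

Start from $U^0=b(x-5\vartheta(t)e_i)-b(x)$, where $\vartheta$ is smooth, equals $0$ for $t\le0$ and equals $1$ for $t\ge1$. Let $U^g=\mathcal T_i^gU^0$. The difference $U^{g+1}-U^g$ consists of rescaled copies of $U^1-U^0$ on non-overlapping boxes. As $L\le N$,
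$$|D^j(U^{g+1}-U^g)|\le CM^{-g}N^{jg}\qquad(j=0,1,2). \tag{18}$$
Since $N^\alpha<M$, the sequence converges in $C^{0,\alpha}$ to an $i$-admissible fixed point $U_i$.

The intervals $3\rho+i<Lt<3\rho+i+1$ will be called *layers of type $i$ and generation $1$*. The layers of generation $g+1$ are the images of those of generation $g$ under the maps $t\mapsto(t+3\rho)/L$. All layers are disjoint.

In a layer of type $i$ and generation $g$, starting at $t_0$, we have $U_i=U^g$. There $U_i$ is the sum of a function of $x$ and a travelling profile $m=m_0(x-Y(t)e_i)\ge0$, made of the rescaled copies of the relevant $m_{i,\rho}$. It satisfies
$$|D^jm_0|\le CM^{-g}N^{jg}\quad(j\le2),\qquad Y'=(L/N)^g\,\omega\big(L^g(t-t_0)\big)^2. \tag{19}$$

Put $\Phi_i=Y'm$ in the layers of type $i$, and $\Phi_i=0$ elsewhere. Then, in distributions,
$$\partial_tU_i+\partial_{x_i}\Phi_i=0. \tag{20}$$
Indeed, $U^g$ satisfies this equation with a flux which equals $\Phi_i$ in the layers of generation at most $g$ and is $O((K/N)^g)$ elsewhere.

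*Step 2: the two transports avoid each other.* We claim that, in every layer of type $i$,
$$U_i-U_{3-i}\ge m\quad\text{on }\{m>0\}. \tag{21}$$
The completed rounds contribute $D(x-5e_1)-D(x-5e_2)$ to $U_1-U_2$, where $0\le D\le b$. In a layer of generation $1$, the current round contributes $m_{1,\rho}-m_{2,\rho}$.

Suppose the layer has type $1$, and let $j\in\Lambda_\rho$. Where $m_{1,\rho}>0$ we have $x_2<4$ and $Nx_2-j_2\in(0,4)$ modulo $9$. The first condition makes $D(x-5e_2)$ vanish. The second makes $m_{2,\rho}$ vanish, because its bumps are still in the rows $Nx_2-j_2\in(5,9)$ modulo $9$.

If the layer has type $2$, then $m_{2,\rho}$ is supported in $\{x_1\le4\}$. Both $m_{1,\rho}$ and $D(x-5e_1)$ are by then supported in $\{x_1\ge5\}$. This proves (21) for generation $1$.

In the first third of a round, the copies of $U_1$ and $U_2$ occupy the non-overlapping squares $(j+[0,9]^2)/N$. These lie in $[0,5]^2$, where both translates of $D$ vanish. On each square, $U_1-U_2$ is therefore a positive multiple of a rescaled copy of itself. Now (21) follows by induction.

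*Step 3: the permeability.* For a large integer $g_0$ and $y\le0$, put
$$\bar\theta_i(x,y)=1+M^{-g_0}U_i(-L^{g_0}y,N^{g_0}x).$$
Rescale the layers, profiles and fluxes accordingly, and add $g_0$ to every generation number. Then (19)–(21) hold for $\bar\theta_i$, with $t=-y$ and $g>g_0$. In particular $\operatorname{div}(\bar\theta_ie-\Phi_ie_i)=0$.

In a layer of type $i$ and generation $g$, set
$$\varepsilon=(K^2M)^{-g},\qquad A=(K^3M)^{-g},\qquad \varrho=(K^9M^2)^{-g},\qquad \ell=(K^{15}M^3)^{-g}.$$
Let $\Pi\ge0$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put
$$a=(Y'm/\bar\theta_i)^{1/2}\,\Pi(m/\varepsilon).$$
By (19), $|D^jm|\le C\varepsilon\varrho^{-j}$ for $j=1,2$, and $(L/N)^gM^{-g}=A^2$. Together with (18), this verifies the hypotheses of Lemma 4, with a constant $C_0$ independent of the layer and of $g_0$.

Apply the lemma in every layer of type $i$ to define $\tilde p_i$ and $\theta_i$. Elsewhere in $\{y\le0\}$ put $\tilde p_i=0$ and $\theta_i=\bar\theta_i$. For $y\ge0$ put $\tilde p_i=y^2/2$ and $\theta_i=1/(1+y)$. Finally, let
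$$k=\max(\theta_1,\theta_2),\qquad \tilde\chi_i=\theta_i/k .$$

By (16), $A\le\ell^\alpha$. The corrections $\theta_i-\bar\theta_i$ thus have uniformly bounded $C^{0,\alpha}$ norms, and their supports lie in disjoint slabs. Hence $k\in C^{0,\alpha}(\bar\Omega)$. Similarly, $\tilde p_i$ is Lipschitz.

Where $\tilde p_i>0$ in a layer, we have $m\ge\varepsilon$ and $\theta_{3-i}=\bar\theta_{3-i}$. For large $g_0$ we also have $|\theta_i-\bar\theta_i|\le CA\le\varepsilon$. By (21), $\theta_i=k$ there. So both pairs $(\tilde p_i,\tilde\chi_i)$ satisfy (1).

*Step 4: the residuals.* The flux $\tilde J_i=\theta_i\nabla(\tilde p_i+y)$ equals $e$ for $y\ge0$. For $y\le0$, it differs from $\bar\theta_ie-\Phi_ie_i$ by a sum of uniformly bounded $C^1$ fields, each compactly supported in one layer. The divergence of each of these fields is bounded by
$$C\Big(\frac{A^4}\varrho+\frac{A\ell}{\varrho^2}\Big)+\big|\partial_y(\bar\theta_ia^2)\big|+\big|\partial_{x_i}(\Phi_i-\bar\theta_ia^2)\big| .$$
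The first term is at most $C$, by the choice of parameters. The second is at most $CA^2L^g\le C$.

The third is at most $CY'|\partial_{x_i}m|$ and is supported in $\{m\le2\varepsilon\}$. Since $m\ge0$, on that set
$$|\partial_{x_i}m|^2\le2m\sup|\partial_{x_i}^2m|\le C(N/L)^{2g}.$$
So the third term is also at most $C$.

Thus $f_i=-\operatorname{div}\tilde J_i$ is bounded independently of $g_0$. It is supported in a box of volume $81N^{-2g_0}L^{-g_0}$. With $Q=M^{-g_0}N^{-2g_0}$, this gives
$$\|f_i\|_1\le CK^{-g_0}Q .$$
Near the lateral faces $\tilde J_i=e$, and near the bottom $k$ is independent of $y$. Lemma 3 therefore yields exact solutions with fluxes $J_1,J_2$.

On the bottom, $\tilde J_1-\tilde J_2=(\theta_1-\theta_2)e$. Here $\theta_1-\theta_2$ is the difference of two nonnegative bumps with disjoint supports, each of integral $Q$. Choose $\xi\in C^1(\bar\Omega)$ with $|\xi|\le1$ which vanishes on the top and equals $1$ and $-1$ on these two supports. Integration by parts and (15) give
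$$\Big|\int_\Omega(J_1-J_2)\cdot\nabla\xi\Big|\ge2Q-3\big(\|f_1\|_1+\|f_2\|_1\big).$$
For large $g_0$ the right side is positive. Hence $J_1\ne J_2$. ∎
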